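# Exactly Optimal Subdata Selection in Expected Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the $n$ most informative of $N$ data points is an NP-hard problem. Yang et al. (2026) approach it by rounding a bounded approximate design. Under an assumption on the iterates, they prove that their algorithm solves this relaxation to a fixed accuracy in a number of operations of order $nN^2$. We strengthen this result in two ways for a fixed number of parameters. First, the relaxation can be solved exactly in $O(N)$ arithmetic operations, for every dataset and without that assumption. Second, we give an algorithm that returns the $D$- or $A$-optimal subdata itself. For a first-order linear model with at least two features, arbitrary bounded feature values and normal perturbations of standard deviation $\sigma\le1$, its expected running time is polynomial in $N/\sigma$. It is $O(N)$ as soon as $n$ exceeds a fixed power of $\sigma^{-1}\log N$. Similar conclusions hold for logistic and Poisson regression. Without the perturbation, the problem is NP-hard already for two parameters.

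## 1 Introduction

Subdata selection is used when a dataset is too large to analyze, or when only a few labels can be afforded. In the information-based approach (Wang, Yang and Stufken, 2019), one seeks $n$ of the $N$ points whose Fisher information matrix optimizes a design criterion.

Yang et al. (2026) relax this problem to a convex problem over bounded approximate designs. Their main results, Theorems 3 and 5, state that under their Assumption 1 an exchange algorithm converges and finds an $\epsilon$-approximate solution of the relaxation in polynomial time. For fixed $\epsilon$ and dimension their bound is $O(nN^2)$, with a constant that depends on the data. The solution is then rounded to subdata that need not be optimal.

Two questions arise:

1. How quickly can the relaxation be solved, and is an assumption needed?
2. Can the optimal subdata itself be found at a comparable cost?

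Several methods address the first question, including Frank–Wolfe methods (Zhao and Freund, 2023) and conic programming (Sagnol and Harman, 2015). In fixed dimension, cutting-plane methods applied to the dual need a number of passes through the data that is logarithmic in $1/\epsilon$ and in a condition number. All of these return approximations. Exact linear-time algorithms are known for related problems in fixed dimension. These include the minimum-volume ellipsoid, which corresponds to $D$-optimality without upper bounds on the weights (Chazelle and Matoušek, 1996), and linear problems with bounded weights (Zemel, 1984; Morin, 2008).

For the second question, Lau and Zhou (2022) guarantee $D$- or $A$-efficiency $1-\epsilon$ when $n$ is at least a constant times $p/\epsilon$, where $p$ is the number of parameters. Exact solutions are computed by branch and bound (Welch, 1982; Sagnol and Harman, 2015; Hendrych, Besançon and Pokutta, 2023), possibly after screening the candidates (Harman and Rosa, 2025). We know of no earlier polynomial bound on the expected running time of an exact method for this problem.

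Such bounds do exist in the probabilistic and smoothed analysis of integer programming (Dyer and Frieze, 1989; Beier and Vöcking, 2006; Röglin and Teng, 2009). They concern linear objectives with independently drawn coefficients. Here the objective is nonlinear, and the entries of the information matrix of one point are functionally dependent.

We answer the first question for all data, and the second for data with a small normal component. Section 2 formulates the problem. Section 3 gives the algorithm and the main results, Theorems 2 and 4. Section 4 applies them to standard models, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Preliminaries

Let $A_i\succeq0$ be the known $p\times p$ information matrix of the $i$th point. We assume that $p\le n<N$ and that $\bar M=N^{-1}\sum_iA_i$ is nonsingular. The symmetric matrices form a space of dimension $m=p(p+1)/2$, with inner product $\langle A,A'\rangle=\operatorname{tr}(AA')$. We write $\|\cdot\|$ for the Frobenius norm.

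*Subdata* is a set $S$ of $n$ indices. For any index set $S$ put $M(S)=n^{-1}\sum_{i\in S}A_i$ and $\Phi(S)=\Phi(M(S))$. We seek subdata attaining
$$\Phi_{\rm opt}=\min_{|S|=n}\Phi(S).$$

A *criterion* $\Phi$ is a lower semicontinuous convex function with values in $(-\infty,\infty]$ that is finite on positive definite matrices and has a semialgebraic epigraph. This includes $D$-, $A$- and $E$-optimality, for all parameters or for a subset. The *Kiefer criteria* are
$$\Phi(M)=\det M^{-1}\qquad\text{and}\qquad \Phi(M)=\operatorname{tr}M^{-q},\quad q=1,2,\dots,$$
with $\Phi(M)=\infty$ unless $M\succ0$. The first is $D$-optimality, and $q=1$ is $A$-optimality.

We count arithmetic operations and comparisons on real numbers. Our algorithms adjoin to the input a bounded number of algebraic numbers of bounded degree. These are represented exactly, at a constant cost per operation (Basu, Pollack and Roy, 2006). **Throughout, $p$ and $\Phi$ are fixed. Constants, including those in $O(\cdot)$, depend only on them unless stated otherwise.**

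The hardness result of Yang et al. (2026, Theorem 1) treats $p$ as part of the input. Fixing $p$ does not remove the difficulty.

**Theorem 1.** *For every Kiefer criterion, finding optimal subdata is NP-hard, even if $p=2$ and $A_i=x_ix_i^T$ for rational unit vectors $x_i$.*

## 3 The proposed method

A *bounded approximate design* $\xi$ consists of weights $0\le w_i\le1/n$ with $\sum_iw_i=1$. Put $M(\xi)=\sum_iw_iA_i$. Let $\xi^*$, with weights $w_i^*$, minimize $\Phi(\xi)=\Phi(M(\xi))$, and write $M^*=M(\xi^*)$. The method computes $\xi^*$, uses it to decide most of the points, and searches over the rest.

### 3.1 Identifying an optimal bounded approximate design

**Theorem 2.** *For every criterion, a deterministic algorithm computes an exactly optimal bounded approximate design in $O(N)$ operations. The bound is uniform over $n$ and over the data.*

The proof adapts the prune-and-search technique of Megiddo (1984) and Zemel (1984) to a convex objective. It needs neither differentiability nor an assumption on iterates.

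### 3.2 Identifying optimal subdata: The main algorithm

From now on $\Phi$ is a Kiefer criterion. Put
$$\kappa_0=\max\{3,\ \max_i\operatorname{tr}A_i,\ 1/\det\bar M\}.$$

**Lemma 1.** *There are integer constants $c_0$ and $c$ with the following properties. First, $\Phi_{\rm opt}\le\kappa_0^{c_0}$. Second, for $\kappa\ge3$ put $L=\kappa^c$ and*
$$\mathcal M_\kappa=\{M:\ \operatorname{tr}M\le2\kappa,\ \Phi(M)\le\kappa^{c_0}+2\}.$$
*The matrices within distance $1/L$ of $\mathcal M_\kappa$ form a convex set of positive definite matrices. On this set, $-\nabla\Phi\succeq I/L$, $\|\nabla\Phi\|\le L$, and $\nabla^2\Phi$ has operator norm at most $L$.*

**Algorithm 1 (Main algorithm).**

*Preparation*

1. Compute $\xi^*$ by Theorem 2. Put $H=-\nabla\Phi(M^*)$ and $d_i=\langle H,A_i\rangle$. Let $s$ be the $n$th largest of the $d_i$.
2. Let $S^*$ consist of $n$ points with the largest weights in $\xi^*$. Put $\Delta=\Phi(S^*)-\Phi(\xi^*)\in[0,\infty]$.
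3. Form the *core* $\mathcal C=\{i:|d_i-s|\le n\Delta\}$, of size $K$. Call subdata *eligible* if its members outside $\mathcal C$ are exactly the $i\notin\mathcal C$ with $d_i>s$.

*Iteration*, for $j=1,2,\dots$

4. Put $\epsilon_j=2^{-j}/n^2$ and $\delta_j=2^{-j}/(8p\kappa_0^{c+1}K^2)$. For $i\in\mathcal C$, round the entries of $A_i$ down to multiples of $\delta_j$. Let $\tilde M(S)$ be $M(S)$ computed after this rounding, and put
$$\tilde\Phi(S)=\Phi(\tilde M(S))+\langle H,\tilde M(S)-M(S)\rangle .$$
5. By dynamic programming (Appendix A.2), list the eligible $S$ for which $\tilde\Phi(S)$ is within $\epsilon_j/2$ of its minimum over eligible subdata. Abandon the list if it exceeds $2^j$ members.
6. If the list was completed, return a member with the smallest $\Phi(S)$.

Let $W$ be the number of operations in the iteration, apart from writing the output. Let $\mathcal F(\epsilon)$ be the family of eligible subdata with $\Phi(S)\le\Phi_{\rm opt}+\epsilon$.

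**Theorem 3.** *On every input, Algorithm 1 stops and returns optimal subdata. The preparation takes $O(N)$ operations, and for every $0<\eta\le1$,*
$$W\le\big(\kappa_0K\,|\mathcal F(\eta/n^2)|/\eta\big)^{O(1)}.\tag{1}$$

**Remark 1.** Step 3 is reduced-cost fixing, as in Dyer and Frieze (1989); Harman and Rosa (2025) give related rules for designs. The linear term in $\tilde\Phi$ cancels the first-order effect of rounding. This is why the grid does not have to become finer as $n$ grows.

### 3.3 The expected running time

Two dimensions of noise per point are enough to control (1).

**Assumption A$(\rho,r)$.** We have $A_i=F_i(g_i)F_i(g_i)^T$, where $g_1,\dots,g_N$ are independent standard normal vectors in $\mathbb R^2$. Each $F_i$ is an affine map from $\mathbb R^2$ to matrices with $p$ rows. The family $(F_i)$ may be random, but is independent of $(g_i)$. Let $\chi$ be the smallest number such that, for all $i$ and all unit vectors $e$,
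$$|g_i|\le\chi,\qquad\|F_i(0)\|\le\chi,\qquad \chi^{-1}\le\|F_i(e)-F_i(0)\|\le\chi,\qquad\det\bar M\ge\chi^{-1}.$$
We require $P(\chi>\rho t)\le(Nt)^{-r}$ for all $t\ge1$.

**Theorem 4.** *For every $p$ and every Kiefer criterion there are constants $r$ and $C$ with the following property. Suppose that Assumption A$(\rho,r)$ holds with $\rho\ge\max\{3,\log N\}$.*

*(a) For every $n$, Algorithm 1 finds optimal subdata in at most $(\rho N)^C$ expected operations.*

*(b) If $n\ge\rho^C$, then $EW\le\rho^C$, and Algorithm 1 finds optimal subdata in $O(N)$ expected operations.*

**Remark 2.** The algorithm is deterministic and does not use $\rho$ or the distribution of the data. The points need not be identically distributed.

**Remark 3.** Refining a rounded problem until the optimum is isolated follows Beier and Vöcking (2006). Obtaining an expectation from a bound on many simultaneous near-ties follows Röglin and Teng (2009). The work here is to prove such bounds for design criteria, and in part (b) to prove one that is free of $N$ (Lemma 4).

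## 4 Examples and comparisons

Let $\beta\ge3$. In the first two scenarios the features $x_i\sim N(\mu_i,\Sigma)$ are independent, and the means are arbitrary with $|\mu_i|\le\beta$. The eigenvalues of $\Sigma$ lie in $[\beta^{-2},\beta^2]$. We take $f(x)=x$ or $f(x)=(1,x^T)^T$.

**Scenario (i): A linear first-order model.** Here $A_i=f(x_i)f(x_i)^T$, with at least two features.

**Scenario (ii): First-order logistic or Poisson regression.** Here $A_i=\omega(\theta^Tf(x_i))f(x_i)f(x_i)^T$ for a given $\theta$, with at least three features. The weight is $\omega(u)=e^u/(1+e^u)^2$ or $\omega(u)=e^u$.

**Scenario (iii): Any model with perturbed precisions.** Here $A_i=(1+|g_i|^2/\beta^2)A_i^0$, with $g_i$ as above. The $A_i^0\succeq0$ are fixed matrices with traces in $[1/\beta,\beta]$, and their mean has determinant at least $1/\beta$.

**Corollary 1.** *Let $N$ exceed a suitable constant.*

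*In Scenarios (i) and (iii), Theorem 4 applies with $\rho=(\beta\log N)^{O(1)}$. The expected time is thus $(\beta N)^{O(1)}$ for every $n$, and $O(N)$ when $n$ exceeds a fixed power of $\beta\log N$.*

*In Scenario (ii), Theorem 4 applies with $\rho=\exp(c'\sqrt{\log N})$, where $c'$ also depends on $\beta$ and $\theta$. For fixed $\beta$ and $\theta$, the expected time is thus polynomial for every $n$, and $O(N)$ when $n$ exceeds a threshold of size $N^{o(1)}$.*

Scenario (i) includes the feature distribution simulated by Yang et al. (2026). It also covers their clusterwise model, whose $D$- and $A$-criteria are increasing functions of those of the linear model. For fixed $p$, the guarantees compare as follows.

| | Output | Operations | Condition |
|---|---|---|---|
| Yang et al., Theorem 5 | $\epsilon$-approximation of $\xi^*$ | $O(nN^2)$, with a constant depending on $\epsilon$ and the data | their Assumption 1 |
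| Theorem 2 | $\xi^*$ | $O(N)$ | none |
| Theorem 4(a) | optimal subdata | $(\rho N)^{O(1)}$ expected | Assumption A |
| Theorem 4(b) | optimal subdata | $O(N)$ expected | Assumption A and $n\ge\rho^C$ |

## 5 Discussion

In the regime of Theorem 4(b), optimal subdata can be found at the same order of cost as reading the data.

The results have several limits. First, the constants and exponents grow quickly with $p$, whereas the bound of Yang et al. is polynomial in the dimension. We have run no simulations and make no claim about practical speed. Second, Theorem 2 covers subsets of the parameters, but Theorem 4 concerns the full parameter vector. Third, Corollary 1 does not cover second-order models in which only the features are random. Finally, for $n<\rho^C$ we prove only a polynomial bound.

## Appendix A. Technical appendices

### A.1 Proofs of Theorem 1, Theorem 2 and Lemma 1

**Proof of Theorem 1.** It is NP-complete to decide, given $k\ge1$ and integers $b_1,\dots,b_h$, whether some $k$ of them sum to zero. Put $b=\max\{1,\max_j|b_j|\}$ and $t=1/(8kb^2)$. Take the rational unit vectors with angles $\vartheta_j=2\arctan(tb_j)$, together with $k$ copies of $(0,1)^T$. Let $n=2k$.

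The eigenvalues of $M(S)$ are $(1\pm|z_S|/n)/2$, where $z_S=\sum_{j\in S}e^{2\mathrm i\vartheta_j}$ and each copy contributes $-1$. Thus optimal subdata minimizes $|z_S|$. With $u=tb_j$,
$$|e^{2\mathrm i\vartheta_j}-1-4\mathrm iu|=\frac{4u^2\sqrt{4+u^2}}{1+u^2}\le8u^2\le t/k .$$
If $S$ omits a copy, then $\operatorname{Re}z_S\ge2-2t\ge3t$. Otherwise $|z_S-4\mathrm it\sum b_j|\le t$, where the sum is over the other $k$ members of $S$. In that case $|z_S|\le t$ if the sum is zero, and $|z_S|\ge3t$ if it is not. Optimal subdata therefore decides the question. ∎

**Proof of Theorem 2.** We use two known facts.

- *Cuttings* (Chazelle, 1993). Given $u$ hyperplanes in a space of fixed dimension, one can compute in $O(u)$ operations a cover of the space by $O(1)$ possibly unbounded simplices, such that the interior of each meets at most $u/2$ of the hyperplanes.
- *Decisions* (Renegar, 1992). A first-order sentence over the reals, with a bounded number of variables and polynomials of bounded degree, can be decided in a number of operations polynomial in its length.

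*Duality.* Put $a_i=(A_i,1)/n\in\mathbb R^{m+1}$ and $Z=\{\sum_iz_ia_i:z\in[0,1]^N\}$. Let $\Psi(M,t)$ equal $\Phi(M)$ if $t=1$ and $\infty$ otherwise. We must minimize $\Psi$ over $Z$. Define
$$\psi(y)=\sup_b\{-\langle y,b\rangle-\Psi(b)\},\qquad h_P(y)=\max_{b\in P}\langle y,b\rangle .$$
Here $\psi$ is a fixed convex semialgebraic function. For nonempty compact $P$, the function $h_P$ is finite everywhere, so Fenchel duality gives
$$\inf_y\{\psi(y)+h_P(y)\}=-\min_{\operatorname{conv}P}\Psi.\tag{2}$$
Let $v=-\min_Z\Psi$. Call a finite set $P\subset Z$ a *certificate for $Q$* if $\psi+h_P\ge v$ on $Q$. A union of certificates is a certificate for the union of the corresponding sets. By (2), the convex hull of a certificate for $\mathbb R^{m+1}$ contains a minimizer of $\Psi$ over $Z$.

*The recursion.* A call receives a nonempty relatively open polyhedron $Q$, an index set $U$ and a vector $b$. For $i\notin U$, the sign of $\langle y,a_i\rangle$ is constant on $Q$, and $b$ is the sum of those $a_i$, $i\notin U$, with positive sign. The call returns a certificate for $Q$. Initially $Q=\mathbb R^{m+1}$, $U$ contains all indices, and $b=0$.

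First remove from $U$ every $i$ for which $\langle y,a_i\rangle$ is constant on the affine hull of $Q$, and update $b$. In dimension zero this empties $U$.

While $U\ne\emptyset$, compute a cutting of the affine hull for the hyperplanes $\langle y,a_i\rangle=0$, $i\in U$. Process in turn each hyperplane $\Pi$ spanned by a facet of one of its simplices. If $\Pi$ meets the current $Q$, do the following.

1. Recursively obtain a certificate $P$ for $Q\cap\Pi$, whose dimension is one less. Put $G=\psi+h_P$ and $v'=\inf_{Q\cap\Pi}G\ge v$.
2. The set $\{y\in Q:G(y)<v'\}$ is convex and misses $\Pi$. Find an open side $\Pi^+$ of $\Pi$ that contains it. Then $P$ is a certificate for $Q\setminus\Pi^+$.
3. Store $P$ and replace $Q$ by the nonempty set $Q\cap\Pi^+$.

After all these hyperplanes have been processed, $Q$ lies in the interior of one simplex. Remove from $U$ the indices whose hyperplanes miss that interior, and update $b$. This at least halves $U$.

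When $U$ is empty, $h_Z(y)=\sum_i\langle y,a_i\rangle_+=\langle y,b\rangle$ on $Q$. By (2), $\{b\}$ is then a certificate for the remaining $Q$. Record with $b$ a point $y_b\in Q$, found by Fourier–Motzkin elimination. Return $b$ together with the stored sets.

*The cost.* The recursion has bounded depth, and each call has $O(\log N)$ rounds. So there are $(\log N)^{O(1)}$ calls, and all polyhedra and certificates have size $(\log N)^{O(1)}$. By the second fact, all tests involving them cost $(\log N)^{O(1)}$ in total. The remaining cost $T_\ell(u)$ of a call with dimension $\ell$ and $|U|\le u$ satisfies $T_0(u)=O(u)$ and
$$T_\ell(u)\le O(1)\sum_{t\ge0}\big(u2^{-t}+T_{\ell-1}(u2^{-t})\big).$$
By induction, $T_\ell(u)=O(u)$.

*The weights.* By Carathéodory's theorem, some $m+2$ members of the final certificate have a minimizer $\sum_b\lambda_bb$ in their convex hull. Try all $(\log N)^{O(1)}$ choices, each a semialgebraic problem of bounded size, and keep the best. Then
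$$w_i^*=n^{-1}\sum_b\lambda_b\mathbf 1\{\langle y_b,a_i\rangle>0\}$$
is an optimal design, and it is computed in $O(N)$ operations. ∎

**Proof of Lemma 1.** By the Cauchy–Binet formula, $\det(\sum_iz_iA_i)$ is a homogeneous polynomial of degree $p$ with nonnegative coefficients. Uniformly random subdata contains any given set of at most $p$ indices with probability at least
$$\prod_{l=0}^{p-1}\frac{n-l}{N-l}\ge\frac{p!}{p^p}\Big(\frac nN\Big)^p\ge e^{-p}\Big(\frac nN\Big)^p .$$
Hence some $S$ has $\det M(S)\ge e^{-p}\det\bar M\ge\kappa_0^{-p-1}$. Since $\operatorname{tr}M(S)\le\kappa_0$, the smallest eigenvalue of $M(S)$ is at least $\kappa_0^{-2p}$. This gives $c_0$.

The set $\mathcal M_\kappa$ is convex, and its members have eigenvalues between $\kappa^{-O(1)}$ and $2\kappa$. For large $c$, a perturbation of norm at most $1/L$ changes each eigenvalue by at most a factor of two. Finally, $-\nabla\Phi(M)$ equals $M^{-1}/\det M$ or $qM^{-q-1}$, and $\nabla^2\Phi(M)$ is a fixed polynomial in the entries of $M^{-1}$. The bounds follow for large $c$. ∎

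### A.2 Proof of Theorem 3

The preparation takes $O(N)$ operations by Theorem 2 and linear-time selection.

*Optimal subdata is eligible.* By first-order optimality, $w^*$ maximizes $\sum_iw_id_i$ over bounded designs. Hence $w_i^*=1/n$ if $d_i>s$, and $w_i^*=0$ if $d_i<s$. This is the equivalence theorem for bounded designs (see Yang et al., 2026, Theorem 2). By convexity,
$$\Phi(S)-\Phi(\xi^*)\ge\langle H,M^*-M(S)\rangle=\sum_i|d_i-s|\,\big|w_i^*-\mathbf 1_S(i)/n\big|.\tag{3}$$
If $S$ is not eligible, the right side exceeds $\Delta$, so $S$ is worse than $S^*$.

*The rounding error.* Apply Lemma 1 with $\kappa=\kappa_0$. For eligible $S$ put $D=\tilde M(S)-M(S)$. Then
$$\max\{\|D\|,|\operatorname{tr}D|\}\le\frac{Kp\delta_j}n=\frac{2^{-j}}{8\kappa LKn},\qquad\|M(S)-M^*\|\le\frac{K\kappa}n .$$
In particular $\|D\|\le1/L$ and $|\langle H,D\rangle|\le1$.

Suppose that $\Phi(S)$ or $\tilde\Phi(S)$ is at most $\Phi_{\rm opt}+1$. Then $M(S)$ or $\tilde M(S)$ belongs to $\mathcal M_\kappa$. The segment between them therefore lies in the convex set of Lemma 1, as does $M^*$. Hence
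$$|\tilde\Phi(S)-\Phi(S)|=\Big|\int_0^1\langle\nabla\Phi(M(S)+tD)-\nabla\Phi(M^*),D\rangle\,dt\Big|\le L\,\frac{2K\kappa}n\,\|D\|\le\frac{\epsilon_j}4 .$$
It follows that $|\min\tilde\Phi-\Phi_{\rm opt}|\le\epsilon_j/4$. So the full list in Step 5 contains all optimal subdata and is contained in $\mathcal F(\epsilon_j)$. Thus any output is optimal, and the algorithm stops no later than the first $j$ with $2^j\ge|\mathcal F(\eta/n^2)|/\eta$.

*The dynamic program.* The contribution to $M(S)$ from outside the core is computed once, during the preparation. Order the core and form an acyclic graph with nodes $(l,l',X)$. Here $l$ core points have been considered, $l'$ of them have been selected, and $X$ is the sum of their rounded matrices. There are $(2^j\kappa K)^{O(1)}$ nodes.

The arc that selects point $i$ has length $\langle H,\tilde A_i-A_i\rangle/n$, where $\tilde A_i$ is the rounded matrix. The arc that skips it has length zero. A node with $l=K$ and the required count $l'$ determines $\tilde M$. Join it to a sink by an arc of length $\Phi(\tilde M)$, if this is finite. Paths from $(0,0,0)$ to the sink then correspond one-to-one to eligible $S$ with finite $\tilde\Phi(S)$, and have length $\tilde\Phi(S)$.

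Compute all distances to the sink. Run a depth-first search that extends a path only if it can be completed within the threshold of Step 5. This lists the sets $S\cap\mathcal C$ at $O(K)$ operations each, and evaluating $\Phi(S)$ costs another $O(K)$. Round $j$ therefore costs $(2^j\kappa K)^{O(1)}$. Summing over the rounds proves (1). ∎

### A.3 Proof of Theorem 4

We need four lemmas. The first compares a thin level band of a convex function with the region above it. Call $u$ *$\gamma$-convex* if $u(g)-\gamma|g|^2/2$ is convex.

**Lemma 2.** *Let $B\ge3$ and $\gamma,\epsilon>0$, and suppose that $\lambda=220B^2\epsilon/\gamma\le1$. Let $u$ be continuous and $\gamma$-convex on the disc $|g|\le2B$. For $g$ standard normal in $\mathbb R^2$,*
$$P(|g|\le B,\ |u(g)|\le\epsilon)\le\lambda\,P(|g|\le2B,\ u(g)>\epsilon).$$

**Proof.** Use polar coordinates, with radius $t$, centered at the minimizer of $u$ on the disc. Along each ray, $u(t)-\gamma t^2/2$ is convex and has a nonnegative right derivative at zero. It is therefore nondecreasing.

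Consider a ray that meets the event on the left, and let $t_1$ be the first radius at which it does. Put $t_2=(t_1^2+4\epsilon/\gamma)^{1/2}$. Then $u(t)>\epsilon$ for $t>t_2$, and $t_2-t_1\le2\sqrt{\epsilon/\gamma}\le1/B$.

The segment $[t_1,t_2+1/B]$ has length at most $2/B$ and lies in the disc $|g|\le2B$. The normal density varies on it by a factor of at most $e^4$. On this ray, the left event lies in $[t_1,t_2]$ and the right event contains $(t_2,t_2+1/B]$. Moreover,
$$\int_{t_1}^{t_2}t\,dt=\frac{2\epsilon}\gamma,\qquad\int_{t_2}^{t_2+1/B}t\,dt\ge\frac1{2B^2}.$$
Integrate over the rays and use $4e^4<220$. ∎

**Notation for Lemmas 3–5.** Fix $B\ge3$ and put
$$\kappa=B^6,\qquad L=\kappa^c,\qquad\gamma=1/(LB^2),\qquad\mathcal M=\mathcal M_\kappa .$$
These lemmas concern events contained in $\{\chi\le B\}$. We may therefore condition on the maps $F_i$ and assume that they satisfy the bounds in Assumption A with $B$ in place of $\chi$.

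Write $A_i(g)=F_i(g)F_i(g)^T$, and let dots denote derivatives in a unit direction. For $|g|\le2B$ we have $\|F_i(g)\|\le B+2B^2\le B^3$, and $\ddot A_i=2\dot F_i\dot F_i^T$. Hence
$$\operatorname{tr}A_i(g)\le\kappa,\qquad\|\dot A_i(g)\|\le\kappa/2,\qquad\langle H',\ddot A_i\rangle\ge2\gamma\quad\text{if }H'\succeq I/L.\tag{4}$$
On $\{\chi\le B\}$ we have $\kappa_0\le\kappa$. So $\mathcal M$ contains $M^*$ and all $M(S)$ with $S\in\mathcal F(1)$.

A family of sets *shatters* $J$ if every subset of $J$ equals $S\cap J$ for some member $S$. If a family of subsets of a $K$-set shatters no $k$-set, it has at most $(K+1)^k$ members (Sauer, 1972).

Let $v(J)$ be the least value of $\Phi$ over subdata disjoint from $J$, or $\infty$ if there is none. For $i\in J$ and an $(n-1)$-set $T$ disjoint from $J$, put
$$\varphi_{i,T}(g)=\Phi\big(M(T)+A_i(g)/n\big).$$
The number $v(J)$ and the functions $\varphi_{i,T}$ do not depend on $(g_l)_{l\in J}$. If a subfamily of $\mathcal F(\epsilon)$ shatters $J$, then some member avoids $J$, so
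$$\Phi_{\rm opt}\le v(J)\le\Phi_{\rm opt}+\epsilon.\tag{5}$$
In that case, for each $i\in J$, some member also has the form $T\cup\{i\}$.

Each of Lemmas 3–5 holds for every sufficiently large constant $a$. The integer $k\ge1$ is arbitrary, and $a$ does not depend on it.

**Lemma 3.** *If $B\ge N$ and $0<\delta\le B^{-a}$, then*
$$P\big(\chi\le B,\ |\mathcal F(\delta^3)|>(B^a/\delta)^m(N+1)^k\big)\le(B^a/\delta)^m(B^a\delta)^k .$$

**Proof.** Put $\epsilon=\delta^3$. Cover $\mathcal M$ by at most $(5\kappa/\delta)^m$ balls of radius $\delta$ with centers in $\mathcal M$. On the stated event, there is a center $M_0$ such that the family $\{S\in\mathcal F(\epsilon):\|M(S)-M_0\|\le\delta\}$ shatters some $k$-set $J$.

Fix $M_0$ and $J$, and condition on the $g_l$ with $l\notin J$. We may assume that $v=v(J)$ is finite. By (5), the event requires $g_i\in E_i$ for every $i\in J$. Here $E_i$ consists of the $g$ with $|g|\le B$ such that

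1. $\varphi_{i,T}(g)\ge v-\epsilon$ for all $T$; and
2. for some $T$, both $\varphi_{i,T}(g)\le v+\epsilon$ and $\|M(T)+A_i(g)/n-M_0\|\le\delta$.

We bound the length of $E_i$ on a horizontal line. By (4), the quadratic $u(g)=\langle-\nabla\Phi(M_0),A_i(g)\rangle$ has second derivative at least $2\gamma$ on the line. Let $g^0$ be its minimizer there, and put $t_0=L\kappa^2\delta/\gamma$.

Take $g\in E_i$ on the line with $|g-g^0|\ge t_0$, and take $T$ as in condition 2. Move from $g$ away from $g^0$ by a distance of at most $\delta$. The matrix stays within $\kappa\delta\le1/L$ of $M_0$, so $\nabla\Phi$ stays within $L\kappa\delta$ of $\nabla\Phi(M_0)$. During the move, since $n\le B$,
$$\dot\varphi_{i,T}\le\frac{-2\gamma t_0+L\kappa^2\delta}n=-\frac{L\kappa^2\delta}n\le-\delta .$$
Thus condition 1 fails at every distance in $(2\delta^2,\delta]$.

Consequently, an interval of length $\delta$ at distance at least $t_0$ from $g^0$ contains at most length $2\delta^2$ of $E_i$. The total length of $E_i$ on the line is at most
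$$2t_0+(2B/\delta+2)\,2\delta^2\le B^{O(1)}\delta.$$
Hence $P(g_i\in E_i)\le B^{O(1)}\delta$. These $k$ events are conditionally independent. A union bound over the centers and the at most $B^k$ sets $J$ completes the proof. ∎

The union bound in Lemma 3 costs a factor $N^k$. The next lemma avoids it by a branching count, similar to that for bases with few violated constraints (Matoušek, 1995).

**Lemma 4.** *If $n\ge B^a$ and $0<\eta\le B^{-a}$, then*
$$P\big(\chi\le B,\ |\mathcal F(\eta/n^2)|>(K+1)^k\big)\le(B^a\eta)^k .$$

**Proof.** Call a $k$-set $J$ *essential* if $v(J\setminus\{i\})<v(J)$ for every $i\in J$. We first show that every dataset has at most $n^k$ essential sets.

For each $J'$ with $v(J')<\infty$, fix subdata $S(J')$ attaining $v(J')$. If $J$ is essential and $J'\subsetneq J$, then $v(J')<v(J)$, so $S(J')$ meets $J\setminus J'$. Thus $J$ can be built from the empty set in $k$ steps, each adding one of the $n$ members of the current $S(J')$. This proves the count.

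Put $\epsilon=\eta/n^2$. Eligible sets differ only on the core, so on the stated event $\mathcal F(\epsilon)$ shatters some $k$-set $J$. Fix $J$ and condition on the $g_l$ with $l\notin J$. For $i\in J$, let $\mathcal T_i$ consist of those $T$ for which $M(T)+A_i(g')/n\in\mathcal M$ for some $|g'|\le B$. If $v(J)=\infty$ or some $\mathcal T_i$ is empty, then $J$ cannot be shattered on $\{\chi\le B\}$. Assume otherwise.

For $T\in\mathcal T_i$ and $|g|\le2B$, the matrix $M(T)+A_i(g)/n$ is within $2\kappa/n\le1/L$ of $\mathcal M$. By Lemma 1 and (4),
$$\ddot\varphi_{i,T}\le\frac{L\kappa^2}{n^2}-\frac{2\gamma}n\le-\frac\gamma n .$$
So $u_i=\max_{T\in\mathcal T_i}\{v(J)-\varphi_{i,T}\}$ is $(\gamma/n)$-convex on this disc.

If $\chi\le B$ and $J$ is shattered, then (5) gives $|u_i(g_i)|\le\epsilon$ and $|g_i|\le B$ for all $i\in J$. On the other hand, if $|g_i|\le2B$ and $u_i(g_i)>\epsilon$ for all $i\in J$, then $J$ is essential. Apply Lemma 2 to each $i\in J$, use conditional independence, and remove the conditioning:
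$$P(\chi\le B,\ J\text{ is shattered})\le\Big(\frac{220B^2\eta}{\gamma n}\Big)^kP(J\text{ is essential}).$$
The probabilities on the right sum over $J$ to at most $n^k$. The total is therefore at most $(220B^2\eta/\gamma)^k$. ∎

**Lemma 5.** *If $n\ge B^a$, then $P(\chi\le B,\ K>B^a)\le(BN)^ae^{-B^2}$.*

**Proof.** Fix $\tau\ge1/n$ with $\lambda=440B^2\tau/\gamma\le1$. We claim that on $\{\chi\le B\}$, outside an event of probability $(BN)^{O(1)}e^{-B^2}$,
$$\#\{i:|d_i-s|\le\tau\}\le4\lambda n+B^2.\tag{6}$$

The pair $(H,s)$ lies in $\{H'\succeq I/L,\ \|H'\|\le L\}\times[0,L\kappa]$. Choose a fixed $\tau$-net of this set for the distance $\kappa\|H-H'\|+|s-s'|$, of size $(BN)^{O(1)}$. For a net point $(H',s')$, put $u_i(g)=\langle H',A_i(g)\rangle-s'$ and
$$X=\#\{i:|g_i|\le B,\ |u_i(g_i)|\le2\tau\},\qquad Y=\#\{i:u_i(g_i)>2\tau\}.$$
For the net point nearest to $(H,s)$, the left side of (6) is at most $X$, and $Y\le\#\{i:d_i>s\}<n$.

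For a fixed net point, $X$ and $Y$ are sums of independent indicators. By (4) and Lemma 2, $EX\le\lambda EY$. There are two cases.

- If $EY\ge2n$, the Chernoff bound gives $P(Y<n)\le e^{-n/4}\le e^{-B^2}$.
- If $EY<2n$, then $Ee^X\le e^{2EX}\le e^{4\lambda n}$, so $P(X>4\lambda n+B^2)\le e^{-B^2}$.

A union bound over the net proves the claim.

Apply (6) with $\tau=1/n$. It shows that the number $K_0$ of indices with $d_i=s$ is at most $B^{O(1)}$. The set $S^*$ contains every point of weight $1/n$ and no point of weight zero. So $S^*$ and $\xi^*$ differ only at these $K_0$ indices. The equality in (3) then gives $\langle H,M(S^*)-M^*\rangle=0$, and also $\|M(S^*)-M^*\|\le K_0\kappa/n\le1/L$. By Taylor's theorem,
$$n\Delta\le LK_0^2\kappa^2/n\le B^{a_1}/n$$
for a constant $a_1$ that does not depend on $a$. Applying (6) with $\tau=B^{a_1}/n$ gives $K\le B^{O(1)}$. For large $a$, both applications have $\lambda\le1$. ∎

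**Proof of Theorem 4.** (a) Let $B\ge\rho N$ and $k\ge a$. Apply Lemma 3 with $\delta=B^{-k}$, and (1) with $\eta=\delta^3$. On $\{\chi\le B\}$ we have $\kappa_0\le B^6$ and $K\le B$. So there is a constant $a'$, independent of $k$, such that
$$P(\chi\le B,\ W>B^{a'k})\le B^{a'k-k^2}.$$
Fix $k\ge\max\{a,4a'\}$, and put $C_1=a'k$ and $r=3C_1$. By Assumption A,
$$P(W>B^{C_1})\le B^{-3C_1}+P(\chi>B)\le2(\rho/B)^{3C_1}.$$
With $w_0=(\rho N)^{C_1}$, this gives $P(W>w)\le2(w_0/w)^3$ for $w\ge w_0$. Integrating,
$$EW^2\le5(\rho N)^{2C_1}.\tag{7}$$
Together with Theorem 3, this proves (a).

(b) Assumption A remains true when $\rho$ is increased. Since $\rho\ge3$ and $N\le e^\rho$, we may replace $\rho$ by a fixed power of itself and assume that $(\rho N)^ae^{-\rho^2}\le N^{-r}$. This only changes $C$.

Let $n\ge\rho^a$ and $\mathcal G=\{\chi\le\rho,\ K\le\rho^a\}$. By Assumption A and Lemma 5, $P(\mathcal G^c)\le2N^{-r}$. By (7) and the Cauchy–Schwarz inequality,
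$$E[W\mathbf 1_{\mathcal G^c}]\le\sqrt{10}\,(\rho N)^{C_1}N^{-3C_1/2}\le\sqrt{10}\,\rho^{C_1}.$$

For $t\ge\rho$ and $k\ge a$, apply Lemma 4 and (1) with $B=\rho$ and $\eta=t^{-k}$. There is a constant $a''$, independent of $k$, such that
$$P(\mathcal G,\ W>t^{a''k})\le t^{ak-k^2}.$$
Fix $k\ge a+2a''$. Then $P(\mathcal G,\ W>w)\le w^{-2}$ for $w\ge\rho^{a''k}$, so $E[W\mathbf 1_{\mathcal G}]\le\rho^{a''k}+1$.

Hence $EW\le\rho^C$ for a large constant $C$. If $n\ge\rho^C$, this is at most $N$. The preparation and the output take $O(N)$ operations. ∎

### A.4 Proof of Corollary 1

Fix $t\ge1$. In Scenarios (i) and (ii), write $x_i=\mu_i+\Sigma^{1/2}\zeta_i$ with $\zeta_i$ standard normal. In Scenario (iii), put $\zeta_i=g_i$. Outside an event of probability $\frac12(Nt)^{-r}$,
$$R:=\max_i|\zeta_i|=O\big(\sqrt{\log(Nt)}\big).\tag{8}$$

*Scenario (i).* Let $g_i$ be the coordinates of $\zeta_i$ along two fixed orthonormal vectors. Let $F_i$ be $f(x_i)$ as a function of $g_i$, with the other coordinates held at their realized values. Then $(F_i)$ is independent of $(g_i)$. Also $\|F_i(0)\|\le1+\beta+\beta R$ and $1/\beta\le\|\dot F_i\|\le\beta$.

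To bound $\det\bar M$, form $h=\lfloor N/p\rfloor$ disjoint groups of $p$ points, and put $u=t^{-1/(4p)}/(8p)$. The absolute determinant of the vectors $f(x_i)$ in a group is a product of at most $p$ distances. Each is the distance from some $x_i$ to a proper affine subspace determined by the earlier points of the group. Given those points, it is below $u/\beta$ with probability at most $u$. So the absolute determinant is below $(u/\beta)^p$ with probability at most $pu$.

The probability that this happens in at least half of the groups is at most
$$2^h(pu)^{h/2}=(2t^{1/(4p)})^{-h/2}\le\tfrac12(Nt)^{-r},$$
provided that $N$ exceeds a constant. Otherwise, Minkowski's determinant inequality gives
$$(\det\bar M)^{1/p}\ge\frac h{2N}\Big(\frac u\beta\Big)^2\ge\frac{u^2}{4p\beta^2},$$
so $1/\det\bar M\le\beta^{O(1)}\sqrt t$. Combining this with (8), outside an event of probability $(Nt)^{-r}$,
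$$\chi\le\beta^{O(1)}(1+R)\sqrt t\le(\beta\log N)^{O(1)}\,t .$$

*Scenario (ii).* Let $\theta_1$ be the vector of slopes. Choose the two orthonormal vectors orthogonal to $\Sigma^{1/2}\theta_1$, which is possible with at least three features. Then $\omega_i=\omega(\theta^Tf(x_i))$ does not depend on $g_i$, and we multiply the preceding $F_i$ by $\sqrt{\omega_i}$.

Both weight functions satisfy $|\log\omega(u)|\le|u|+2$. On the same event as before, we therefore have $\chi\le\exp(c_2\sqrt{\log(Nt)})\sqrt t$, where $c_2$ also depends on $\beta$ and $\theta$. The claim follows from
$$c_2\sqrt{\log(Nt)}\le c_2\sqrt{\log N}+\tfrac12c_2^2+\tfrac12\log t .$$

*Scenario (iii).* Take $F_i(g)=(1,g^T/\beta)\otimes(A_i^0)^{1/2}$. Then $\|F_i(0)\|\le\sqrt\beta$ and $\beta^{-3/2}\le\|\dot F_i\|\le1$. Since $A_i\succeq A_i^0$, we also have $\det\bar M\ge1/\beta$. Thus $\chi\le\max\{R,\beta^{3/2}\}$, and (8) completes the proof. ∎
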